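# Near-optimal multivariate microaggregation for a fixed number of attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Microaggregation protects numerical microdata by dividing the $n$ records into groups of at least $k$ and releasing the group means. The information lost is measured by the within-groups sum of squares (SSE), which is NP-hard to minimize. Domingo-Ferrer, Sebé and Solanas approximated the minimum within a factor $O(k^3)$, and later work lowered this to $O(k)$. We give two deterministic algorithms for data with any fixed number of attributes. For fixed $k$ and $\varepsilon>0$, the first is a $(1+\varepsilon)$-approximation running in time $n\log^{O(1)}n$. For unbounded $k$, it attains the same ratio in polynomial time if groups may fall short of $k$ by an arbitrarily small fixed fraction. The second algorithm respects the minimum group size exactly for every $k$, runs in polynomial time, and has ratio $5+4\sqrt2+\varepsilon$, where $5+4\sqrt2<10.66$.

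**Keywords:** Microaggregation; Statistical disclosure control; $k$-anonymity; Approximation schemes; Lower-bounded clustering

## 1. Introduction

An agency that publishes records on persons or companies must keep them from being traced to their respondents. Microaggregation does this by replacing each record with the mean of a group of at least $k$ similar records. When applied jointly to the quasi-identifier attributes, it yields a $k$-anonymous file [1]. The choice of $k$ settles the level of protection, and the remaining question is how little information needs to be lost.

### 1.1. Basics of microaggregation

Let $V$ be a multiset of $n$ records in $\mathbb R^p$ with rational coordinates, and let $2\le k\le n$. A *$k$-partition* divides $V$ into groups of at least $k$ records. The SSE of a group $G$ with centroid $\bar G$ is $\sum_{x\in G}|x-\bar G|^2$, and the SSE of a partition is the sum over its groups. We often use the identity

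$$\sum_{x\in G}|x-c|^2=\mathrm{SSE}(G)+|G|\,|\bar G-c|^2\qquad(c\in\mathbb R^p).\tag{1}$$

Let OPT be the least SSE of a $k$-partition. We fix an optimal $k$-partition and write $o(x)$ for the centroid of the group of $x$. Splitting a group never increases the SSE, so we may assume that the optimal groups have fewer than $2k$ records.

### 1.2. Known approximation bounds

The problem is polynomial for $p=1$ [2] and NP-hard for multivariate data [3]. The main theorem of [1] gives the ratio $2(2k-1)\max(2k-1,3k-5)^2$ in time $O(n^2)$, and that paper asks for equally efficient algorithms with better ratios. Laszlo and Mukherjee [4] obtained $O(k^2)$. A ratio $O(k)$ follows from Epasto et al. [5], and is the best published bound for general $k$ that we know of.

Constant ratios are known for facility location with lower bounds and unsquared distances [6,7]. For squared distances, Arutyunova and Schmidt [8] obtain a constant ratio while violating the lower bound by a constant factor. The scheme of [9] takes time exponential in the number of groups, which here is $\Theta(n/k)$. In fixed dimension, there are near-linear schemes for clustering without size constraints [10] and quasi-polynomial schemes for clustering with upper bounds on the sizes [11].

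### 1.3. Contribution and plan of this paper

Table 1 summarizes our results. They concern the SSE criterion only, and their running times are polynomial only for fixed $p$.

**Table 1.** Bounds proved here, for fixed $p$, $\varepsilon$ and $\delta$.

| | Range of $k$ | Group size | SSE/OPT | Time |
|---|---|---|---|---|
| Theorem 1 | any | $>(1-\delta)k$ | $1+\varepsilon$ | $n(k\log n)^{O(1)}$ |
| Theorem 2 | fixed | $\ge k$ | $1+\varepsilon$ | $n\log^{O(1)}n$ |
| Theorem 3 | any | $\ge k$ | $5+4\sqrt2+\varepsilon$ | polynomial |

When $k$ and $p$ are constants, Theorem 2 thus improves both the ratio and the asymptotic running time of [1].

We borrow several tools:

- Quadtrees with portals are due to Arora [12], and the deterministic shifts to Chan [13].
- Moving badly cut points to the centers of a rough solution is an idea of [10,11]. Our rough solution follows the greedy rule of Mettu and Plaxton [14].
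- Repairing undersized groups through a facility location problem, in which giving up a group releases a supply of records, goes back to Svitkina [6].
- Lemma 7 adapts the scaled local search of Arya et al. [15], using alternating paths as in [16].

The main new steps are Lemma 4, which makes the quadtree compatible with lower bounds, and Lemma 5. The latter shows that in fixed dimension a repair can be rearranged, at almost no cost, so that it takes only a small fraction of the records of any group.

Section 2 recalls quadtrees and Section 3 gives the algorithms. Sections 4 and 5 bound their errors, and Section 6 concludes. All lemmata are proved in the Appendix.

## 2. Background: shifted quadtrees and portal costs

Fix a length $u>0$, an integer $L$, an odd integer $D$ and a power of two $T\ge2$. For $i=0,\dots,D-1$, the $i$-th *shift* consists of the nested grids of sides $u,2u,\dots,2^Lu$ with origin $(i2^Lu/D)(1,\dots,1)$. Its half-open cubes are *cells*, and those of side $u$ are *leaves*. We write $[y]$ for the midpoint of the leaf containing $y$.

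Let $r\ge u$ and $2Dr<2^Lu$. Let $h(r)$ be the least cell side exceeding $2Dr$, so that $h(r)\le4Dr$. A ball of radius $r$ is *split* if no cell of side $h(r)$ contains it.

**Lemma 1** (after [13]). *A given ball is split in at most $p$ of the $D$ shifts.*

The *portals* of a cell of side $h$ are its subcells of side $\max(u,h/T)$. The *span* of two distinct leaf midpoints $y,c$ is the smallest cell containing both. Suppose that the span has side $h$, and let $y',c'$ be the midpoints of its portals containing $y,c$. Define

$$w(y,c)=\left(|y'-c'|+\sqrt p\,h/T\right)^2 .$$

Put $w(y,y)=0$, and put $w(y,c)=\infty$ if there is no span. Whenever $y$ and $c$ lie in a common cell of side at most $h$,

$$|y-c|\le\sqrt{w(y,c)}\le|y-c|+2\sqrt p\,h/T.\tag{2}$$

## 3. Two approximation algorithms for multivariate microaggregation

### 3.1. Groups of almost $k$ records

Given $\varepsilon,\delta\in(0,1/2]$, let

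$$m=\lfloor(1-\delta)k\rfloor+1,\qquad m_0=\lfloor(1-\delta/2)k\rfloor+1 .$$

Then $m\le m_0\le k$. Let $N(x)$ consist of the $m_0$ records nearest to $x$, counting $x$ itself. Let $\rho(x)$ be the largest distance from $x$ to one of them.

**Procedure 1** (SEEDS).

1. Scan the records by nondecreasing $\rho$. For the current record $x$, find a 2-approximate nearest neighbor $s$ among the seeds chosen so far. If $s$ exists and $|x-s|\le4\rho(x)$, set $a(x)=s$. Otherwise make $x$ a seed and set $a(x)=x$.
2. For every seed $s$ and every $x\in N(s)$, reset $a(x)=s$.

The sets $a^{-1}(s)$ are the *seed groups*. Let $Z=\sum_x|x-a(x)|^2$, and set

$$\theta=\varepsilon\sqrt\delta/1300,\qquad r_0=\sqrt{Z/n},\qquad u=\theta r_0/\sqrt p .$$

Take the least odd $D\ge p/(\theta\delta)^2$, the least power of two $T\ge8\sqrt p\,D/\theta$, and the least $L$ with $2^Lu>4D\sqrt Z$. An assignment $c$ of records to leaf midpoints is *admissible* if every midpoint receives either no record or at least $m$ records.

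**Algorithm** RELAXED$(\varepsilon,\delta)$.

1. Call SEEDS. If $Z=0$, return the seed groups.
2. For each shift:
   - (a) Call $x$ *moved* if the ball of radius $|x-a(x)|+r_0$ about $x$ is split. Let $\hat x=[a(x)]$ if $x$ is moved, and $\hat x=[x]$ otherwise.
   - (b) Find an admissible $c$ minimizing $\sum_xw(\hat x,c(x))$. If the minimum is finite, group the records according to $c$.
3. Among these partitions and the one into seed groups, return the one of least SSE.

### 3.2. Groups of at least $k$ records

Let $B$ be a partition whose groups have more than $(1-\delta)k$ records. Merge groups with equal centroids, which leaves the SSE unchanged. If the result is a $k$-partition, no repair is needed. Otherwise there are at least two centroids, which we call *nodes*.

Let $b(x)$ be the node of record $x$, and $n_b$ the size of the group of node $b$. Let $b^+$ be a nearest other node, and put

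$$\ell_b=|b-b^+|,\qquad f_b=k\ell_b^2/2,\qquad f(S)=\sum_{b\in S}f_b .$$

Thus $f_b$ is the cost of merging two groups of size $k$ with centroids $b$ and $b^+$.

**Definition 1.** A *plan* $(S,\varphi)$ consists of a set $S$ of nodes, called *depots*, and a flow $\varphi(b,b')\ge0$ between distinct nodes, such that

$$n_b+\mathrm{inflow}(b)-\mathrm{outflow}(b)\ge k\qquad\text{for all }b\notin S.$$

Its *cost* is $f(S)+\mathrm{len}(\varphi)$, where $\mathrm{len}(\varphi)=\sum\varphi(b,b')|b-b'|^2$. It is *$\eta$-thin* if all inflows and outflows are at most $\eta k$.

Let $C(S)$ be the least $\mathrm{len}(\varphi)$ of a plan with depots $S$, or $\infty$ if there is none. It is computed by a minimum-cost flow. Let $M$ be the number of nodes and $\Phi(S)=\sqrt2f(S)+C(S)$.

**Procedure 2** (DEPOTS). Start with all nodes in $S$. Add, delete or exchange one depot as long as this lowers $\Phi(S)$ by more than $\eta\Phi(S)/M$. Return $S$ with an optimal flow.

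**Algorithm** STRICT$(\eta)$.

1. Compute $B$ by RELAXED$(\eta,\delta)$, with the value $\delta=\delta(p,\eta)$ of Lemma 5. Return $B$ if no repair is needed.
2. Call DEPOTS.
3. Make the plan $\eta$-thin (Lemma 5).
4. Turn the thin plan into a $k$-partition (Lemma 8).

### 3.3. Computational complexity

We count arithmetic operations, including square roots and rounding.

For fixed $p$, all sets $N(x)$ can be found in time $O(kn\log n)$ [17]. A structure for 2-approximate nearest neighbors can be built in time $O(n\log n)$ and queried in time $O(\log n)$ [18]. Keeping one such structure for each power of two allows insertions and queries in amortized time $O(\log^2n)$. So SEEDS takes time $O(kn\log^2n)$.

**Lemma 2.** *Step 2(b) of* RELAXED *can be carried out in time $n(k\log n)^{(p/\varepsilon\delta)^{O(p)}}$.*

The same bound therefore holds for the whole of RELAXED.

In DEPOTS some group is undersized, so $\Phi$ never falls below $\min_b\ell_b^2$. It starts at $\sqrt2\sum_bf_b$ and shrinks by a factor $1-\eta/M$ in each round. The number of rounds is thus polynomial in the length of the input. Hence STRICT is polynomial for fixed $p$ and $\eta$, with $k$ part of the input.

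## 4. Approximation error of RELAXED

The bound rests on two lemmata.

**Lemma 3.** *Every seed group has at least $m_0$ records, and $Z\le64\,\mathrm{OPT}/\delta$.*

**Lemma 4.** *If $Z>\mathrm{OPT}$, then for some shift there is an admissible assignment $c$ with*

$$\Big(\sum_xw(\hat x,c(x))\Big)^{1/2}+\Big(\sum_x|x-\hat x|^2\Big)^{1/2}\le\sqrt{\mathrm{OPT}}+54\,\theta\sqrt Z .$$

**Theorem 1** (Bound for relaxed group sizes). *Fix $p$. For every $k$ and all $\varepsilon,\delta\in(0,1/2]$,* RELAXED *returns a partition into groups of more than $(1-\delta)k$ records whose SSE is at most $(1+\varepsilon)\mathrm{OPT}$. It takes time $n(k\log n)^{(p/\varepsilon\delta)^{O(p)}}$.*

**Proof.** All candidate partitions have groups of at least $m$ records. If $Z\le\mathrm{OPT}$, the seed groups are good enough, by (1). Otherwise consider the shift of Lemma 4. By (1), (2), Minkowski's inequality and Lemma 3, the partition found for it satisfies

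$$\sqrt{\mathrm{SSE}}\le\left(1+432\,\theta/\sqrt\delta\right)\sqrt{\mathrm{OPT}}\le(1+\varepsilon/3)\sqrt{\mathrm{OPT}} .\qquad\square$$

Taking $\delta=1/k$ forces every group to have more than $k-1$ records, which gives the next result.

**Theorem 2** (Approximation scheme). *For fixed $p$, $k$ and $\varepsilon>0$, a $k$-partition with SSE at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $n\log^{O(1)}n$.*

**Note 1.** Some restriction on $p$ is unavoidable here. If $p$ is part of the input, there is no polynomial-time approximation scheme even for $k=3$, unless P = NP. The Appendix gives the short reduction.

## 5. Approximation error of STRICT

In this section and its proofs, $\eta$ is smaller than a suitable constant depending on $p$. The constants hidden in $O(\cdot)$ depend only on $p$.

**Lemma 5.** *There is $\delta=\delta(p,\eta)\in(0,\eta]$ with the following property. If all $n_b>(1-\delta)k$, then any plan $(S,\varphi)$ can be changed in polynomial time into an $\eta$-thin plan $(S\cup S',\varphi'+\psi)$ with*

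$$\varphi'\le\varphi,\qquad f(S')+\mathrm{len}(\psi)\le\eta\,\mathrm{len}(\varphi).$$

The next three lemmata assume that all $n_b>(1-\delta)k$ for this $\delta$. Put $E=\sum_x|b(x)-o(x)|^2$.

**Lemma 6.** *There is a plan of cost at most $(1+O(\sqrt\eta))E$.*

**Lemma 7.** *The plan returned by* DEPOTS *costs at most $1+\sqrt2+O(\eta)$ times as much as the cheapest plan.*

**Lemma 8.** *From an $\eta$-thin plan of cost $W$ one can compute, in polynomial time, a $k$-partition with SSE at most $\mathrm{SSE}(B)+(1+O(\sqrt\eta))W$.*

**Theorem 3** (Bound for arbitrary $k$). *Fix $p$ and $\varepsilon>0$. Given $V$ and $k$, a $k$-partition $P$ with*

$$\mathrm{SSE}(P)\le(5+4\sqrt2+\varepsilon)\,\mathrm{OPT}$$

*can be computed deterministically in polynomial time.*

**Proof.** By Theorem 1, $\mathrm{SSE}(B)\le(1+\eta)\mathrm{OPT}$. Minkowski's inequality then gives

$$E\le\left(\sqrt{\mathrm{SSE}(B)}+\sqrt{\mathrm{OPT}}\right)^2\le4(1+\eta)\mathrm{OPT}.$$

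By Lemmata 5–8, the output of STRICT has SSE at most $\big(1+4(1+\sqrt2)+O(\sqrt\eta)\big)\mathrm{OPT}$. Choose $\eta$ small enough. $\square$

## 6. Practical implications and conclusions

With a fixed number of attributes and a fixed $k$, the minimum information loss can be approached arbitrarily closely in near-linear time. For unbounded $k$, one may either relax the group size slightly or keep it and accept a ratio below $10.66$.

These are results about approximability. The exponents in the running times are very large, especially in Theorem 3, and we report no experiments. We do not know the best possible ratio for unbounded $k$. Our proof loses $1+\sqrt2$ in the local search and $4$ in the bound on $E$, and either loss may be reducible.

## Appendix. Proofs

The lemmata are proved in order, followed by Note 1. Lemma 1 is used for Lemma 4, and Lemma 5 for Lemma 6.

**Proof** (Lemma 1). Let $h=h(r)$. Since $D$ is odd, the offsets $i2^Lu/D$ run modulo $h$ through all $D$ multiples of $h/D$. The projection of the ball on a coordinate axis has length $2r<h/D$. It therefore meets a boundary of the grid of side $h$ in at most one shift. $\square$

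**Proof** (Lemma 2). Let $T'$ be the power of two in $[8kT^2,16kT^2)$, and let $H=2m(T')^{2p}$.

*Claim. In an optimal assignment of finite cost, each cell is the span of fewer than $H$ pairs $(\hat x,c(x))$.*

Suppose that this fails for a cell of side $h$. Divide it into subcells of side $h'=\max(u,h/T')$. Some set $X$ of $2m$ records with this span has its positions $\hat x$ in one subcell $U$ and its targets in another subcell $U'$.

If $h'=u$, reassigning $m$ of these records to their own leaf is admissible and cheaper. Otherwise let $c_1\in U'$ be one of their targets, and change the assignment as follows.

- Send $m$ records of $X$ to one leaf of $U$, and the other $m$ to $c_1$.
- If a former target of $X$ is left with fewer than $m$ records, send those records to $c_1$ too. This affects fewer than $2m^2$ records.

The result is admissible. Each record sent into $U$ used to cost at least $ph^2/T^2$ and now costs at most $9p(h')^2$. So at least $ph^2/(2T^2)$ is saved.

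Now consider a record redirected to $c_1$. If its span has side at least $Th'$, then $U'$ lies inside one portal of that span, and the cost is unchanged. Otherwise the new cost is at most $9p(Th')^2$, by (2). The total increase is at most

$$18pm^2(Th')^2\le\tfrac{18}{64}\,ph^2/T^2 .$$

This is less than the saving, which proves the claim.

We now apply dynamic programming. A *state* of a cell specifies two numbers for each of its portals: the records located in the portal and assigned outside the cell, and the records located outside the cell and assigned into the portal. By the claim, numbers up to $HL$ suffice. For each state we store the least cost of the records located and assigned inside the cell, subject to admissibility at its leaves.

For a leaf, feasibility of a state is a direct count. For a cell without records, a state is feasible exactly when nothing is exported and each portal imports either $0$ or at least $m$ records. The cost is zero in both cases.

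For any other cell, enumerate the states of its $2^p$ children. Also enumerate the number of records sent between each ordered pair of portals of different children. Every portal of the cell is a union of portals of its children, so these numbers determine both the added cost and the resulting state. Records exported from the same portal are interchangeable at all higher levels, and so are places for imported records. The recursion is therefore exact. Cells of the top level must have the zero state.

At most $n(L+1)$ cells contain records, and each takes time $(HL+1)^{O((2T)^{2p})}$. The lemma follows from $T=(p/\varepsilon\delta)^{O(1)}$ and $L=O(\log(np/\varepsilon\delta))$. $\square$

**Proof** (Lemma 3). Distinct seeds satisfy $|s-s'|>2\max(\rho(s),\rho(s'))$. Hence the sets $N(s)$ are disjoint, and $s$ is the nearest seed to every record of $N(s)$. This gives the size bound. It also shows that $|x-a(x)|\le4\rho(x)$ still holds after Step 2.

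Let $x$ lie in the optimal group $G$. At most $m_0-1\le(1-\delta/2)|G|$ records are at distance less than $\rho(x)$ from $x$, so

$$\frac\delta2\rho(x)^2\le\frac1{|G|}\sum_{y\in G}|x-y|^2 .$$

Summed over $x\in G$, the right-hand side equals $2\,\mathrm{SSE}(G)$. Thus $Z\le16\sum_x\rho(x)^2\le64\,\mathrm{OPT}/\delta$. $\square$

**Proof** (Lemma 4). Choose the shift uniformly at random. Put

$$r_x=|x-a(x)|+|x-o(x)|+r_0,\qquad\text{so that}\qquad\sum_xr_x^2\le9Z .$$

By (2) and the choice of $T$, leaf midpoints $y,c$ in a common cell of side at most $4Dr$ satisfy

$$\sqrt{w(y,c)}\le|y-c|+\theta r.\tag{3}$$

Call $x$ *bad* if it is moved, or if the ball of radius $|x-o(x)|+r_0$ about it is split. Both radii involved lie in $[u,2\sqrt Z]$. By Lemma 1, $x$ is bad with probability at most $2p/D$.

An optimal group $G$ is *dissolved* if fewer than $m$ of its records are not bad. This requires at least $\delta|G|$ bad records, so it has probability at most $2p/(\delta D)$ by Markov's inequality. An *orphan* is a record that is bad or belongs to a dissolved group. Each record is an orphan with probability at most $3p/(\delta D)\le3\theta^2\delta$.

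Assign each non-orphan $x$ to $[o(x)]$. Every target used so far receives at least $m$ records. Rounding to a leaf midpoint displaces a point by at most $\theta r_0/2$, so (3) gives

$$\sqrt{w(\hat x,[o(x)])}\le|x-o(x)|+2\theta r_x.\tag{4}$$

For every record $x$, moved or not, the points $\hat x$ and $[a(x)]$ lie in a cell of side at most $4Dr_x$ and are at distance at most $r_x$. We assign the orphans of each seed group $K$ according to their number.

*Case 1: $K$ has at least $m$ orphans.* Assign them to the leaf of their seed. By (3), orphan $x$ costs at most $4r_x^2$.

*Case 2: $K$ has fewer than $m$ orphans.* We have

$$\frac{m-1}{|K|}\le\frac{1-\delta}{1-\delta/2}\le1-\frac\delta2 ,$$

so $K$ has at least $\delta|K|/2$ non-orphans. One of them, $y$, satisfies

$$r_y^2\le\frac2{\delta|K|}\sum_{z\in K}r_z^2 .$$

Assign every orphan $x\in K$ to $[o(y)]$, a target already in use. Consecutive points of the sequence $\hat x,[a(x)],\hat y,[o(y)]$ share a cell of side at most $4D(r_x+r_y)$. Intersecting cells are nested, so one such cell contains all four points. Also $|\hat x-[o(y)]|\le r_x+r_y$. By (3), $x$ costs at most $8(r_x^2+r_y^2)$.

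The assignment is admissible. In both cases an orphan $x\in K$ costs at most

$$8r_x^2+\frac{16}{\delta|K|}\sum_{z\in K}r_z^2 ,$$

and this bound does not depend on the shift. The expected cost of all orphans is therefore at most

$$3\theta^2\delta\cdot8(1+2/\delta)\cdot9Z\le540\,\theta^2Z.$$

The expectation of $\sum_x|x-\hat x|^2$ is at most $2(p/D)Z+\theta^2Z/2\le\theta^2Z$.

Hence, for some shift, both quantities are at most $(24\theta)^2Z$. By (4), the non-orphans cost at most $(\sqrt{\mathrm{OPT}}+6\theta\sqrt Z)^2$. Adding the three square roots proves the lemma. $\square$

In the remaining proofs, the *length* of a path of nodes is the sum of the squared Euclidean lengths of its steps. We write $d$ for the resulting shortest-path metric.

Cancelling cycles and discarding superfluous flow only decreases $\varphi$. We can thus bring any plan into *normal form*, in which $\varphi$ is an acyclic sum of weighted paths with two properties:

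- Paths end only at non-depots $b$ with $n_b<k$, and the weight ending at $b$ is $k-n_b<\delta k$.
- The weight starting at a non-depot $b$ is at most $\max(0,n_b-k)$.

**Proof** (Lemma 5). Bring the plan into normal form. Let $\tau=\eta k/7$. We choose $\gamma\le1/8$ at the end, in terms of $p$ and $\eta$, and then take $\delta\le\eta/7$ small in terms of $p,\eta,\gamma$.

*Step 1: shortening the paths.* We will replace some paths by final segments of themselves. The weight of a shortened path becomes a *shortage* at its new first node. We also collect a set $S_0$ of new depots to cover the shortages.

Visit the nodes in reverse topological order, so that each path is met from its end to its start. At node $b$, consider the paths that leave $b$ and have not been shortened. If their weight is at most $\tau$, do nothing. Otherwise all of them are shortened, as follows.

The part of such a path from $b$ onwards is its *tail*. Sort the tails by length and cut the list into *bundles* of equal weight $\mu\in[\tau/2,\tau]$, splitting the weight of a path where necessary. Let $\lambda_1\le\lambda_2\le\cdots$ be the average tail lengths of the bundles. Every tail in bundle $i$ has length at most $\lambda_{i+1}$, if there is a next bundle.

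Fix a bundle with average $\lambda$, and let $s=\sqrt{\gamma\lambda}$. For $z\in\mathbb Z^p$, call the cube $b+s(z+[0,1)^p)$ *supplied* if it contains a node $y$ for which some node $v$ satisfies

$$d(y,v)\le s^2,\qquad f_v\le\mu s^2(1+|z|)^{-p-1}.$$

For each supplied cube, put one such $v$ into $S_0$. The sum over $z$ converges, so these depots cost $O(\gamma\mu\lambda)$. Every node of a supplied cube is within $d$-distance $(p+1)s^2$ of $S_0$.

A tail of the bundle is *regular* if one of its nodes other than $b$ lies in a supplied cube.

*Claim. The irregular tails of the bundle have weight at most $2\gamma\mu$.*

Tails longer than $\lambda/\gamma=s^2/\gamma^2$ have weight at most $\gamma\mu$. Consider any other irregular tail. Each of its steps has Euclidean length at most $s/\gamma$.

Let $y\ne b$ be a node of this tail with $|y-b|\le Rs$. Its cube is not supplied, and $\mu\ge\eta k/14$. Hence every node $v$ with $d(y,v)\le s^2$ has

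$$\ell_v>\beta(R)\,s,\qquad\text{where}\quad\beta(R)^2=\tfrac\eta7\,(1+R+\sqrt p)^{-p-1}.\tag{5}$$

Follow the tail from $y$ as far as possible without exceeding length $s^2$. By (5), every step taken has Euclidean length $e>\beta(R)s$, so $e\le e^2/(\beta(R)s)$. The Euclidean distance covered is thus at most $s/\beta(R)$. Take one more step, if there is one. We have now reached the end or used up length more than $s^2$, and we are within distance

$$\left(R+1/\beta(R)+1/\gamma\right)s$$

of $b$.

Start this argument at the second node of the tail, with $R=1/\gamma$. After at most $1+1/\gamma^2$ repetitions we reach the end $v$. So $|v-b|\le R^*s$ for some $R^*=R^*(p,\eta,\gamma)$, and (5) with $y=v$ gives $\ell_v>\beta(R^*)s$.

Comparing volumes, the number of nodes with these two properties is at most some $Q=Q(p,\eta,\gamma)$. The weight ending at them is at most $Q\delta k$. This is at most $\gamma\mu$ once $\delta\le\gamma\eta/(14Q)$, which proves the claim.

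The tails of length at most $2\lambda$ have weight at least $\mu/2$, so one of them is regular. Consequently $d(b,S_0)\le(p+3)\lambda$. We shorten the paths of bundle $i$ by these rules:

- A path with a regular tail restarts at a node of the tail, other than $b$, in a supplied cube. This node is within $(p+1)\gamma\lambda_i$ of $S_0$.
- In the last bundle, a path with an irregular tail restarts at $b$, within $(p+3)\lambda_i$ of $S_0$.
- In any other bundle, a path with an irregular tail is reduced to its end node, within $(p+4)\lambda_{i+1}$ of $S_0$.

By the claim, the sum of weight times distance to $S_0$ over the paths shortened at $b$ is $O(\gamma)\sum_i\mu\lambda_i$. Each path is shortened at most once. So, if $Y$ denotes the sum over all nodes of shortage times $d$-distance to $S_0$,

$$f(S_0)+Y=O(\gamma)\,\mathrm{len}(\varphi).\tag{6}$$

Let $\varphi'\le\varphi$ be the remaining flow. After a node has been visited, the weight leaving it is at most $\tau$, and it never grows again. Hence the inflow of $\varphi'$ and the shortage at any node are each at most $\tau+\delta k\le2\tau$.

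*Step 2: covering the shortages.* Take a shortest-path forest rooted at $S_0$. Sending all shortages along it would give a flow of length $Y$, but that flow need not be thin.

Instead, process the forest from the leaves upwards. Each node will pass a *request* smaller than $2\tau$ to its parent. At node $v$ do the following.

1. While the pending requests of its children total at least $2\tau$, choose children whose requests have a total in $[2\tau,4\tau)$. Make the one closest to $v$ a depot, and let it serve the others directly. Each such step has at most four times the squared length of the receiving child's forest edge.
2. Let $v$ serve the remaining requests, and add its own shortage to their total. If $v$ is a root or this sum is at least $2\tau$, make $v$ a depot. Otherwise the sum is the request of $v$.

This defines a flow $\psi$ and a set of depots $S'\supseteq S_0$. All shortages at non-depots are covered. In $\psi$, inflows are at most $2\tau$ and outflows at most $6\tau$. So $(S\cup S',\varphi'+\psi)$ is an $\eta$-thin plan.

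The sum formed at a node never exceeds the forest flow on the edge to its parent. This gives $\mathrm{len}(\psi)\le4Y$.

A depot $v\notin S_0$ is charged to the edges of the chosen children in case 1, and to its own parent edge in case 2. These edges have Euclidean length at least $\ell_v$ and together carry forest flow at least $2\tau$. No edge is charged twice. Hence

$$f(S'\setminus S_0)\le\frac{k}{4\tau}\,Y\le\frac{2Y}{\eta}.$$

By (6), it suffices to take $\gamma$ to be a small multiple of $\eta^2$. All steps take polynomial time. $\square$

**Proof** (Lemma 6). Attach each node $b$ to an optimal group whose centroid is nearest to it, and let $q_b$ be that distance. Put $e_x=|b(x)-o(x)|$. Then $e_x\ge q_{b(x)}$, so $k\sum_bq_b^2\le2E$.

For an optimal group $G$ with attached nodes, let its *leader* $b_G$ be an attached node with least $q_b$. Let $S$ consist of the leaders of groups with at least two attached nodes. If $b'$ is a second node attached to $G$, then $f_{b_G}\le k(q_{b_G}^2+q_{b'}^2)$. Therefore

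$$f(S)\le k\sum_bq_b^2 .$$

For each $G$ with a leader, create two kinds of flow:

1. For each $x\in G$ with $b(x)\ne b_G$, send one unit from $b(x)$ to $b_G$. Its length is at most $(e_x+q_{b_G})^2$.
2. Send $k$ units from $b_G$ to every other attached node $b$. Each has length at most $4q_b^2$.

A leader outside $S$ ends with at least $|G|\ge k$ units. A non-leader $b$ sends at most $n_b$ units and receives $k$. So this is a plan. Since $|G|<2k$, its flow has length at most $2E+8k\sum_bq_b^2\le18E$.

Apply Lemma 5. The new depots and $\psi$ cost at most $18\eta E$. Obtain $\varphi'$ from $\varphi$ by scaling all units on each arc equally. Let $t_x\in[0,1]$ be what remains of the unit of record $x$, with $t_x=0$ if it had none. Put $E'=\sum_xt_xe_x^2$.

Outflows are at most $\eta k$, so

$$E\ge E'+\sum_b(n_b-\eta k)q_b^2\ge E'+(1-2\eta)f(S).$$

Inflows are at most $\eta k$ as well, so Minkowski's inequality gives

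$$\mathrm{len}(\varphi')\le\Big(\sqrt{E'}+\big(\eta k\textstyle\sum_bq_b^2\big)^{1/2}\Big)^2+4\eta k\sum_bq_b^2\le E'+O(\sqrt\eta)E .$$

The thin plan therefore costs at most $(1+O(\sqrt\eta))E$. $\square$

**Proof** (Lemma 7). Place $k-n_b$ *clients* at each node with $n_b<k$, and $n_b-k$ *spares* at each node with $n_b>k$. By the normal form and the integrality of flows, $C(S)$ is the least $d$-cost of serving all clients, where a spare can serve one client and a depot any number.

Let $S$ be the output, and $S^*$ the depots of a cheapest plan. Let $\sigma,\sigma^*$ be optimal ways of serving the clients for these two sets. A depot belonging to both is treated as two copies. Put $\xi=\eta\Phi(S)/M$.

Divide the clients into cycles and maximal *chains* $j_1,\dots,j_t$ in which $\sigma^*(j_i)=\sigma(j_{i+1})$ is a spare. The *origin* $\sigma(j_1)$ of a chain is a depot of $S$ or a spare unused by $\sigma^*$. Its *terminus* $\sigma^*(j_t)$ is a depot of $S^*$ or a spare unused by $\sigma$.

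Write $\alpha$ and $\alpha^*$ for the cost of a chain or cycle under $\sigma$ and $\sigma^*$. The origin and the terminus of a chain are within distance $\alpha+\alpha^*$. To *switch* a chain is to serve its clients as in $\sigma^*$, which changes the cost by $\alpha^*-\alpha$. Different chains can be switched independently.

Cycles, and chains whose terminus is a spare, can be switched without changing $S$. They thus have $\alpha\le\alpha^*$. For $v\in S^*$ and any set $\Pi$ of chains with terminus $v$, adding $v$ and switching $\Pi$ shows that

$$\sqrt2f_v+\sum_\Pi(\alpha^*-\alpha)\ge-\xi.\tag{7}$$

Summing, we obtain

$$C(S)\le C(S^*)+\sqrt2f(S^*)+M\xi.\tag{8}$$

To bound $f(S)$, assume $S\ne\emptyset$. For $v\in S^*$, let $g(v)$ be a $d$-nearest depot of $S$. Fix $s\in S$ and delete it. If $g^{-1}(s)$ is nonempty, add at the same time its member $v_1$ nearest to $s$. Treat each chain with origin $s$ according to its terminus:

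- If the terminus is a spare or $v_1$, switch the chain. The cost grows by at most $\alpha^*$.
- If it is a depot $v$ with $g(v)\ne s$, switch the chain but serve its last client from $g(v)$. Since $d(v,g(v))\le d(v,s)\le\alpha+\alpha^*$, the cost grows by at most $2\alpha^*$.
- If it is a depot $v\ne v_1$ with $g(v)=s$, only move its first client from $s$ to $v_1$. The cost grows by at most $d(s,v_1)\le d(s,v)\le\alpha+\alpha^*$.

This move lowers $\Phi$ by at most $\xi$. For each $v$ of the third kind, add (7) for the chains from $s$ to $v$. This turns each term $\alpha+\alpha^*$ into $2\alpha^*$, and gives

$$\sqrt2f_s\le\sqrt2f(g^{-1}(s))+2\sum_{\text{origin }s}\alpha^*+(1+|g^{-1}(s)|)\,\xi .$$

Summing over $s$ yields $f(S)\le f(S^*)+\sqrt2\,C(S^*)+2M\xi$. Together with (8),

$$f(S)+C(S)\le(1+\sqrt2)\big(f(S^*)+C(S^*)\big)+3\eta\Phi(S).$$

Finally, $\Phi(S)\le\sqrt2\,(f(S)+C(S))$. $\square$

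**Proof** (Lemma 8). Let $(S,\varphi)$ be the plan. Two nodes with the same nearest node subtend an angle of at least $60^\circ$ there. So each node equals $b^+$ for at most $3^p$ nodes $b$.

Put $\zeta=(1+2\cdot3^p)\eta$, which we may assume is at most $1/4$. Call $b$ *large* if $n_b\ge(1+\zeta)k$.

Scan the depots. Pair the current depot $b$ with $b^+$ if neither is large or already paired. For every depot $b$ that ends up unpaired and is not large, $b^+$ is large or paired. Add $2\eta k$ units of flow from $b^+$ to each such $b$.

The resulting flow $\chi$ has outflows at most $\zeta k$, and

$$\mathrm{len}(\chi)\le\mathrm{len}(\varphi)+4\eta f(S).$$

Under $\chi$, a large node keeps at least $k$ units. A pair keeps at least $2(1-\delta-\zeta)k\ge k$ units in total. Any other node has no added outflow. It ends with at least $k$ units, by Definition 1 if it is not a depot, and because $n_b-\eta k+2\eta k\ge k$ if it is.

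Let $c_b$ be the midpoint of the pair containing $b$, or $b$ itself if $b$ is unpaired. Assign a fraction $\chi(b,b')/n_b$ of every record of $b$ to $c_{b'}$, and the rest to $c_b$. Every center receives weight at least $k$. By (1), the sum of squared distances of this fractional assignment is

$$\mathrm{SSE}(B)+\sum_{b,b'}\chi(b,b')\,|b-c_{b'}|^2+\sum_b\big(n_b-\mathrm{outflow}(b)\big)|b-c_b|^2 .$$

A pair formed for depot $b$ contributes at most $2(1+\zeta)k\ell_b^2/4=(1+\zeta)f_b$ to the last sum. Paired nodes have inflow at most $\eta k$, so the middle sum is at most

$$\left(\sqrt{\mathrm{len}(\chi)}+\sqrt{\eta f(S)}\right)^2 .$$

The total is thus at most $\mathrm{SSE}(B)+(1+O(\sqrt\eta))W$.

Assigning the records to these centers, with at least $k$ at each, is a minimum-cost flow problem with integer bounds. It has an integral optimum, which costs no more than the fractional assignment. Replacing the centers by centroids can only lower the cost. $\square$

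**Proof** (Note 1). Petrank [19] proved the following for three-dimensional matching with a bounded number of triples per element. It is NP-hard to distinguish instances with a perfect matching from those in which every matching misses some fixed positive fraction of the elements.

The reduction to partition into triangles in [20, Theorem 3.7] produces a graph of linear size and bounded maximum degree $\Delta\ge2$, with a gadget of nine private vertices for each triple. A perfect matching gives a partition into triangles. Conversely, every triangle lies in one gadget. If disjoint triangles cover the nine private vertices of a gadget, those inside the gadget cover all or none of its three elements. So a triangle packing missing $t$ vertices gives a matching missing at most $3t$ elements, and the gap is preserved.

Represent each vertex by its edge-incidence vector, padded with private coordinates so that it has exactly $\Delta$ ones. A group of $g$ vertices spanning $e$ edges then has SSE

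$$\Delta-\Delta/g-2e/g^2$$

per record. This equals $2(\Delta-1)/3$ for a triangle, and is larger by at least $1/12$ for every other group with $g\ge3$. For $k=3$, the values of $\mathrm{OPT}/n$ in the two cases therefore differ by a constant factor greater than 1. $\square$
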